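# Private Beliefs of Higher Order in Decentralized POMDPs with Delayed Sharing: Team Optimality and the Worst-Case Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Witsenhausen asserted in 1971 that, under $T$-step delayed sharing, each agent needs only its private data and a common posterior of the delayed state. The assertion fails for $T\ge2$. Charalambous, Guvercin and Djouadi recently proposed to complete it with the agent's private posterior, assuming that a person-by-person (PbP) optimal profile of the resulting separated form exists.

By raising the order of the private posterior, we remove the existence assumption, pass from PbP to team optimality, and dispense with the common posterior. Consider a finite model with $d$ decision times, observation alphabets of size at most $q$, and nonnegative stage costs whose maxima sum to $L$. Put $N=q^T$. The best strategies that use only private data and a private belief of order $m$ lose at most $(16Ld/m)\log(64N/m)$ for $m\le2N$, and lose nothing for $m\ge2N$. For $q,T,d\ge2$ and $m\le2N-2q$, this bound, capped at $L$, is sharp in the worst case up to an absolute constant, even if the common posterior is allowed. In the same range there are models with no PbP optimal profile of order $m$.

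On Borel spaces with strictly positive observation densities, order two loses nothing. Order one can fail there for every $T\ge2$, already with binary variables.

## I. INTRODUCTION

In Witsenhausen's delayed sharing pattern [1], several agents control one Markov system and learn each other's observations and actions $T$ steps late. At time $t$, agent $k$ holds shared data $\Delta_t$ and private data $\Lambda_t^k$. Assertion 8 of [1] states that $\Delta_t$ can be replaced by the posterior $\Theta_t$ of the delayed state. Varaiya and Walrand [2] showed that this is true for $T=1$ and false for $T=2$.

Charalambous, Guvercin and Djouadi [3] proposed that the missing statistic is the private posterior $\Xi_t^k$ of the state and the other agents' private data. They derived dynamic programming (DP) equations for *separated* strategies, which are functions of $(\Xi_t^k,\Theta_t,\Lambda_t^k)$. Their theorem assumes that a PbP optimal profile exists in this class. Their sequel [4] proves existence for finite models under an injectivity condition, which makes the separated class as rich as the class of all strategies.

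This paper determines how much private belief is needed when neither assumption is made.

### A. Beliefs of Higher Order and Separation

*1) Main Problem (Section II).* To coordinate with another agent, an agent may need to know what the other believes. We therefore consider the private belief $\Xi_t^{k,m}$ of order $m$. Order one is $\Xi_t^k$, and order $m+1$ also covers the other agents' beliefs of order $m$. We ask how close to the team optimum one can come with order $m$.

*2) Contributions.* Let $L$, $d$ and $N=q^T$ be as in the abstract.

- **Separation in every finite model (Theorem III.7).** Functions of $(\Xi_t^{k,m},\Lambda_t^k)$ come within $(16Ld/m)\log(64N/m)$ of the team optimum for $m\le2N$, and attain it for $m\ge2N$. The bound does not depend on the numbers of states, actions or agents.
- **Order two under positive densities (Theorem III.8).** On Borel spaces with strictly positive observation densities, every profile is matched or improved by one that uses only $(\Xi_t^{k,2},\Lambda_t^k)$.
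- **A matching converse (Theorem IV.1).** For $q,T,d\ge2$ and $m\le2N-2q$, the worst-case loss over finite models is, up to absolute constants,
$$L\min\Big\{1,\ \frac dm\log\frac{64N}{m}\Big\},$$
whether or not $\Theta_t$ is used. A PbP optimal profile of order $m$ need not exist either.

For example, with binary observations, $T\ge2$, and fixed $L$ and $d\ge2$, order $O(T/\varepsilon)$ gives an $\varepsilon$-optimal profile. The least order that guarantees exact optimality, team or PbP, lies between $2^{T+1}-3$ and $2^{T+1}$.

The case $m=1$ shows that the existence assumption of [3] cannot simply be deleted. Section V gives a binary instance. It also shows that the reduction in [3, Section III-D] to "information state strategies", which discard $\Lambda_t^k$, fails in general for $T\ge2$.

### B. Literature Review

*1) The common information approach.* For finite models, Nayyar, Mahajan and Teneketzis [5] proved team optimality of functions of $(\Pi_t,\Lambda_t^k)$. Here $\Pi_t$ is, up to time indexing, the posterior of the state and all private data given $\Delta_t$. Tavafoghi, Ouyang and Teneketzis [6] also compress the private data, while retaining a common belief. Our statistic is a function of $(\Pi_t,\Lambda_t^k)$ that in general reveals only part of $\Pi_t$. For finite spaces, Theorem III.8 amounts to [5] combined with a reconstruction of $\Pi_t$. The main new results are the loss bound and its converse.

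*2) The PbP approach.* The papers [3], [4], [7] assign each agent its own DP equation, with the other strategies fixed. Their results on semi-separated strategies, which keep all of $\Delta_t$, are not affected by our counterexamples.

*3) Belief hierarchies and local algorithms.* We use Aumann's reachability relation [8]. Posteriors are known to determine a common prior on each common knowledge component [9]. Our path construction follows the contagion argument of Rubinstein's electronic mail game [10], and Lemma III.3 is an approximate team version of Blackwell's principle of irrelevant information [11].

The random partition in Lemma III.6 adapts those of [12], [13]. A similar trade-off between radius and accuracy is known for local graph algorithms, with lower bounds built from expanders [14]. Those lower bounds do not apply directly here, because the agents can use earlier strategies to encode information in later beliefs. Our converse allows for such encoding.

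Section II describes the model. Section III proves the separation theorems, Section IV presents the converse, and Section V gives two examples. The longer proofs are in the Appendix.

## II. THE DECENTRALIZED STOCHASTIC NETWORK

### A. Notation

We write $Y_{s,t}=(Y_s,\dots,Y_t)$, omitting indices below $1$. A symbol without an agent index denotes the tuple over all agents, and the superscript $-k$ omits agent $k$. PM stands for probability measure. Logarithms are natural unless a base is shown, and $d_H$ is Hamming distance.

### B. The Model

There are $K\ge2$ agents, a horizon $n$ and a delay $T\ge1$. The state, observation and action spaces $\mathbb X_t,\mathbb Y_t^k,\mathbb U_t^k$ are standard Borel. They may vary with $t$ and may be singletons. The model is *finite* if all of them are finite.

(a) The initial state has a given law. Given the past, $X_{t+1}$ has law $S_{t+1}(\cdot\,|X_t,U_t)$.

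(b) Given $X_t$ and the past, the observations $Y_t^k$ are independent, with laws $Q_t^k(\cdot\,|X_t,U_{t-1})$.

(c) Agent $k$ knows $I_t^k=(\Delta_t,\Lambda_t^k)$, where
$$\Delta_t=(Y_{1,t-T},U_{1,t-T}),\qquad \Lambda_t^k=(Y^k_{t-T+1,t},U^k_{t-T+1,t-1}).$$
The spaces of $\Lambda_t^k$ and $\Lambda_t$ are $\mathbb L_t^k$ and $\mathbb L_t$. Note that $I_t^k$ is part of $I_s^k$ for $s\ge t$.

(d) A profile $\gamma$ consists of Borel maps $U_t^k=\gamma_t^k(I_t^k)$. Its cost is
$$J(\gamma)=\mathbb E^\gamma\sum_{t=1}^n\ell_t(X_t,U_t),$$
where each $\ell_t\ge0$ is Borel.

We put $L=\sum_t\sup\ell_t$. A *decision time* is a time at which some action space has more than one point, and $d$ is the number of decision times.

**Definition II.1** (Team and PbP Optimality). A profile is *team optimal* if its cost is $J^o=\inf_\gamma J(\gamma)$. It is *PbP optimal* if no single agent can lower the cost by changing its strategy.

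Every team optimal profile is PbP optimal, and hence is a decentralized sequential team equilibrium in the terminology of [3].

## III. PRIVATE BELIEFS AND TEAM OPTIMALITY

### A. Classes of Strategies and Preliminaries

**Definition III.1** (Beliefs and Classes of Strategies). For a profile $\gamma$, the centralized posteriors are
$$\Theta_t=\mathbb P^\gamma(X_{t-T}\in\cdot\,|\Delta_t),\qquad \Pi_t=\mathbb P^\gamma((X_t,\Lambda_t)\in\cdot\,|\Delta_t),$$
with $\Theta_t$ constant for $t\le T$. The private beliefs are
$$\Xi_t^{k,1}=\mathbb P^\gamma\big((X_t,\Lambda_t^{-k})\in\cdot\,\big|I_t^k\big),$$
$$\Xi_t^{k,m+1}=\mathbb P^\gamma\big((X_t,\Lambda_t^{-k},\Xi_t^{-k,m})\in\cdot\,\big|I_t^k\big).$$
We define two classes of profiles by requiring Borel maps $g_t^k$ such that, $\mathbb P^\gamma$-almost surely and for all $t,k$:

(i) $U_t^k=g_t^k(\Xi_t^{k,m},\Lambda_t^k)$, for the *private* class $\mathcal U_m^{pr}$;

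(ii) $U_t^k=g_t^k(\Xi_t^{k,m},\Theta_t,\Lambda_t^k)$, for the *separated* class $\mathcal U_m^{sep}$.

Thus $\mathcal U_m^{pr}\subseteq\mathcal U_m^{sep}$, and the separated strategies of [3] based on $\Theta_t$ belong to $\mathcal U_1^{sep}$. By induction, $\Xi_t^{k,m}$ is an image of $\Xi_t^{k,m+1}$ under a fixed map, so both classes increase with $m$. All beliefs at time $t$ depend on $\gamma$ only through the strategies used before $t$.

**Lemma III.2** (Observation Windows). *Fix $\gamma$. Then $\Delta_t$ and $Y_{1,t-T}$ determine each other, and $\Lambda_t^k$ is a Borel function of $\Delta_t$ and the window $Y^k_{t-T+1,t}$.*

*Proof.* Substitute the strategies for the actions in increasing order of time. For $s\le t$, the data of other agents contained in $I_s^k$ are part of $\Delta_t$. ∎

The next lemma shows that the shared data can be discarded whenever the agents agree on a correct posterior.

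**Lemma III.3** (Replacement of the Shared Data). *Fix $\gamma$ and $t$. For each $k$, let $\Sigma^k$ be a Borel function of $I_t^k$ whose values are PMs on $\mathbb X_t\times\mathbb L_t$. Let $\mathcal E$ be an event determined by $(\Delta_t,\Lambda_t)$. Suppose that:*

*(a) on $\mathcal E$, all the $\Sigma^k$ have a common value $\Sigma$;*

*(b) under $\mathbb P^\gamma(\cdot\,|\mathcal E)$, the conditional law of $(X_t,\Lambda_t)$ given $(\Delta_t,\Sigma)$ is $\Sigma$.*

*Then some profile $\gamma'$ agrees with $\gamma$ before $t$, makes $U_t^k$ a Borel function of $(\Sigma^k,\Lambda_t^k)$, and satisfies*
$$J(\gamma')\le J(\gamma)+L\,\mathbb P^\gamma(\mathcal E^c),$$
*with the convention $\infty\cdot0=0$.*

*Proof.* If $\mathcal E$ is null, use constant actions from time $t$ on. Assume it is not.

For $s\ge t$, the argument $I_s^k$ consists of $\Delta_t$ and of data with time index above $t-T$. Start the system from $(X_t,\Lambda_t)=(x,\lambda)$ and let all agents follow $\gamma$ with $\delta$ in place of $\Delta_t$. Denote the expected cost over $t,\dots,n$ by $\mathcal J(\delta,x,\lambda)$. Then
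$$J(\gamma)=J_{<t}+\mathbb E^\gamma\mathcal J(\Delta_t,X_t,\Lambda_t),$$
where $J_{<t}$ is the expected cost before $t$.

Every stochastic kernel into a standard Borel space is realized by a Borel function of its argument and a uniform variable [15, Lemma 3.22]. Choose such a function $\phi(\sigma,\omega)$, $\omega\in[0,1]$, for the conditional law of $\Delta_t$ given $\mathcal E$ and $\Sigma=\sigma$.

Let $\gamma^\omega$ agree with $\gamma$ before $t$. From time $t$ on, let agent $k$ follow $\gamma^k$ with $\phi(\Sigma^k,\omega)$ in place of $\Delta_t$. This is admissible because the agent recalls $I_t^k$.

By (a), all agents make the same substitution on $\mathcal E$. By (b), $\Delta_t$ and $(X_t,\Lambda_t)$ are conditionally independent given $\mathcal E$ and $\Sigma$. Therefore
$$\begin{aligned}\int_0^1J(\gamma^\omega)\,d\omega&\le J_{<t}+\int_0^1\mathbb E^\gamma\big[\mathcal J(\phi(\Sigma,\omega),X_t,\Lambda_t)\mathbf 1_{\mathcal E}\big]d\omega+L\,\mathbb P^\gamma(\mathcal E^c)\\&=J_{<t}+\mathbb E^\gamma\big[\mathcal J(\Delta_t,X_t,\Lambda_t)\mathbf 1_{\mathcal E}\big]+L\,\mathbb P^\gamma(\mathcal E^c).\end{aligned}$$
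Since $\mathcal J\ge0$, some $\omega$ gives the required profile. ∎

### B. Recovering the Centralized Posterior from Private Beliefs

Consider a finite model. Fix $\gamma$, $t$ and a value $\delta$ of $\Delta_t$ with positive probability, and let $\pi$ be the corresponding value of $\Pi_t$. For $E\subseteq\mathbb L_t$, write $\pi(E)=\pi(\mathbb X_t\times E)$, and write $\pi(\cdot\,|E)$ for the conditioned PM on $\mathbb X_t\times\mathbb L_t$.

Make $\Gamma=\{\lambda:\pi(\lambda)>0\}$ into a graph by joining distinct $\lambda,\lambda'$ whenever some agent has the same private data in both. Let $B_r(\lambda)$ be the closed ball of radius $r$ in this graph. Define
$$V_1^k(a)=\{\lambda\in\Gamma:\lambda^k=a\},\qquad V_r^k(a)=\bigcup_{\lambda\in V_1^k(a)}B_{r-1}(\lambda).$$
Since $V_1^k(a)$ is a clique,
$$B_{r-1}(\lambda)\subseteq V_r^k(\lambda^k)\subseteq B_r(\lambda)\qquad(\lambda\in\Gamma).\tag{III.1}$$

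**Lemma III.4** (Local Recovery). *In a finite model, $\pi(\cdot\,|V_m^k(\Lambda_t^k))$ is obtained from $(\Xi_t^{k,m},\Lambda_t^k)$ by a map that does not depend on $\delta$.*

*Proof.* For $m=1$ this is the definition of $\Xi_t^{k,1}$. For the induction step, we first check that
$$V_{m+1}^k(a)=\bigcup_{\lambda\in V_1^k(a)}\ \bigcup_{j\ne k}V_m^j(\lambda^j).\tag{III.2}$$
The inclusion $\supseteq$ follows from (III.1). Conversely, the right side contains $V_1^k(a)$. A shortest path from $V_1^k(a)$ to any other point changes coordinate $k$ in its first step, so that step preserves some coordinate $j\ne k$. This gives $\subseteq$.

The pair $(\Xi_t^{k,m+1},a)$ lists every $\lambda\in V_1^k(a)$, its weight $\pi(\lambda)/\pi(V_1^k(a))$, and the order-$m$ beliefs of the other agents at $\lambda$. By induction it determines each $\pi(\cdot\,|V_m^j(\lambda^j))$ in (III.2). As $\lambda\in V_m^j(\lambda^j)$, this gives $\pi(x,\lambda')/\pi(\lambda)$ for all $\lambda'$ in that set. We thus know $\pi(x,\lambda')/\pi(V_1^k(a))$ throughout $V_{m+1}^k(a)$, and it remains to normalize. ∎

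We say that a model, finite or not, has *positive observation densities* if each $Q_t^k(\cdot\,|x,u)$ has a strictly positive, jointly Borel density with respect to a fixed $\sigma$-finite measure $\mu_t^k$. Additive nondegenerate Gaussian observation noise is an example.

**Lemma III.5** (Full Recovery at Order Two). *With positive observation densities, $\Pi_t$ is almost surely a Borel function of $(\Xi_t^{k,2},\Lambda_t^k)$, for every $\gamma$, $t$ and $k$.*

*Proof.* See Appendix A. ∎

### C. Separation Theorems

Without positivity, different agents recover different parts of $\pi$. They can nevertheless select the same part with high probability, without communicating.

**Lemma III.6** (Agreement on a Local Posterior). *Consider a finite model with $|\mathbb Y_t^1|\le q$ for all $t$. Let $N=q^T$ and $8\le m\le2N$. For every $\gamma$ and $t$, there are functions $\Sigma^k$ of $(\Xi_t^{k,m},\Lambda_t^k)$ and an event $\mathcal E$ that satisfy the hypotheses of Lemma III.3, with*
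$$\mathbb P^\gamma(\mathcal E^c)\le\frac{16}m\log\frac{64N}m.$$

*Proof.* Put $s=\lfloor(m+1)/9\rfloor\ge1$, so that $9s-1\le m\le16s$. A *seed* consists of a radius $r\in\{2s+1,\dots,3s\}$ and positive numbers $(e_v)_{v\in\mathbb L_t}$. The same seed is used for every $\delta$.

*Step 1: construction for a fixed seed.* For nonempty $E\subseteq\Gamma$, let $\operatorname{first}(E)$ minimize $e_v/\pi(v)$ over $v\in E$, with ties broken by a fixed order on $\mathbb L_t$. Call $\lambda\in\Gamma$ *good* if $\operatorname{first}(B_r(\lambda))\in B_{r-1}(\lambda)$. The good points are partitioned by the cells
$$D_v=\{\lambda\text{ good}:\operatorname{first}(B_r(\lambda))=v\}.$$
Agent $k$ computes $v=\operatorname{first}(V_r^k(\Lambda_t^k))$ and sets $\Sigma^k=\pi(\cdot\,|D_v)$. If $D_v$ is empty, it uses a fixed PM.

We have $D_v\subseteq B_{r-1}(v)$. Hence $D_v$ and $\pi(\cdot\,|D_v)$ are determined by the restriction of $\pi$ to $B_{2r-1}(v)$, known up to a constant factor. This ball lies in $V_{3r-1}^k(\Lambda_t^k)\subseteq V_m^k(\Lambda_t^k)$. By Lemma III.4, $\Sigma^k$ is a function of $(\Xi_t^{k,m},\Lambda_t^k)$.

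Let $\mathcal E=\{\Lambda_t\text{ is good}\}$. On $\mathcal E$, (III.1) shows that all agents compute the same $v$ and that $\Lambda_t\in D_v$. This is (a). Given $\mathcal E$ and $\Delta_t=\delta$, specifying $\Sigma$ is the same as specifying the cell that contains $\Lambda_t$. This is (b).

*Step 2: a random seed.* Take $r$ uniform and the $e_v$ standard exponential, all independent. Then $\operatorname{first}(E)=v$ with probability $\pi(v)/\pi(E)$. Using $1-x\le\log(1/x)$ and telescoping, the probability that a fixed $\lambda$ is not good equals
$$\frac1s\sum_{r=2s+1}^{3s}\Big(1-\frac{\pi(B_{r-1}(\lambda))}{\pi(B_r(\lambda))}\Big)\le\frac1s\log\frac{\pi(\Gamma')}{\pi(B_{2s}(\lambda))},\tag{III.3}$$
where $\Gamma'$ is the connected component of $\lambda$.

*Step 3: averaging over a component.* By Lemma III.2, the first coordinate $\lambda^1$ takes at most $N$ values on $\Gamma$. Points with the same first coordinate are adjacent, so each value occurs at most twice on a shortest path.

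Let $\mathcal Z\subseteq\Gamma'$ be a maximal set with pairwise distances greater than $s$. We claim that $|\mathcal Z|\le4N/s$. This is clear if $|\mathcal Z|=1$. Otherwise, start from each $z\in\mathcal Z$ a shortest path with $\lceil s/2\rceil$ points. Each such path carries at least $s/4$ values of the first coordinate. Points on different paths are at distance at least $(s+1)-(s-1)=2$, so their first coordinates differ. The claim follows.

By maximality, $\Gamma'$ can be partitioned into sets $E_z\subseteq B_s(z)$, $z\in\mathcal Z$. For $\lambda\in E_z$ we have $E_z\subseteq B_{2s}(\lambda)$. The average of the logarithm in (III.3) under $\pi(\cdot\,|\Gamma')$ is therefore at most the entropy of this partition, which is at most $\log(4N/s)$.

Finally, average over components and over $\delta$. Some seed satisfies $\mathbb P^\gamma(\mathcal E^c)\le s^{-1}\log(4N/s)$, and $s\ge m/16$. ∎

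**Theorem III.7** (Separation with Private Beliefs of Order $m$). *Consider a finite model in which at least one agent has all its observation alphabets of size at most $q$. Put $N=q^T$.*

*(1) For $1\le m\le2N$, there is $\gamma\in\mathcal U_m^{pr}$ with*
$$J(\gamma)\le J^o+L\min\Big\{1,\ \frac{16d}m\log\frac{64N}m\Big\}.\tag{III.4}$$

*(2) For $m\ge2N$, the class $\mathcal U_m^{pr}$ contains a team optimal profile.*

*Proof.* Let the distinguished agent be agent 1.

(1) A constant profile belongs to $\mathcal U_m^{pr}$ and costs at most $L$. It is optimal if $d=0$. This settles the cases in which $d=0$ or the minimum in (III.4) equals $1$, which include every $m\le7$.

Otherwise, start from a team optimal profile, which exists by finiteness. Apply Lemmas III.6 and III.3 to the current profile at each decision time, in increasing order. The replacement at time $t$ changes neither the earlier strategies nor the beliefs at times up to $t$. The final profile therefore belongs to $\mathcal U_m^{pr}$. Adding the $d$ cost increments gives (III.4).

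(2) As in Step 3 above, a shortest path in $\Gamma$ has at most $2N$ points. By (III.1), $V_m^k(\Lambda_t^k)$ is then the whole component $\Gamma'$ of $\Lambda_t$, for every $k$. By Lemma III.4, each agent can compute $\Sigma^k=\pi(\cdot\,|\Gamma')$. Lemma III.3 applies with $\mathcal E$ the sure event, so the same induction does not increase the cost. ∎

**Theorem III.8** (Separation at Order Two on Borel Spaces). *Suppose the model has positive observation densities. For every profile $\gamma$ there is $\gamma'\in\mathcal U_2^{pr}$ with $J(\gamma')\le J(\gamma)$. In particular, $\inf_{\mathcal U_2^{pr}}J=J^o$, and $\mathcal U_2^{pr}$ contains a team optimal profile whenever one exists.*

*Proof.* For $t=1,\dots,n$ in turn, apply Lemma III.3 with $\Sigma^k=\Pi_t$ and $\mathcal E$ the sure event. The cost does not increase, and in the final profile $U_t^k$ is a function of $(\Pi_t,\Lambda_t^k)$. Now apply Lemma III.5. ∎

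**Remark III.9** (Scope). These theorems describe what the strategies need to depend on. They do not provide an efficient algorithm. Unlike the first-order belief, an agent's beliefs of higher order may depend on its own earlier strategy.

## IV. THE CONVERSE FOR SEPARATED STRATEGIES

**Theorem IV.1** (Sharpness of the Order and of the Loss). *There is an absolute constant $c>0$ with the following property. Let $q,T\ge2$, $N=q^T$ and $1\le m\le2N-2q$.*

*(1) For every $d\ge2$, there is a finite two-agent model with observation alphabets of size at most $q$, at most $d$ decision times, $L=1$ and $J^o=0$, such that*
$$J(\gamma)\ge c\min\Big\{1,\ \frac dm\log\frac{64N}m\Big\}\qquad\text{for all }\gamma\in\mathcal U_m^{sep}.$$

*(2) There is a finite two-agent model with observation alphabets of size at most $q$ and two decision times in which no profile in $\mathcal U_m^{sep}$ is PbP optimal.*

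*Proof.* See Appendix B. ∎

The horizon and the state and action spaces of these models may grow with $N$. Both parts use the following construction.

Let $G$ be a bipartite graph without isolated vertices, with sides $G_1,G_2$ of size at most $N$. Let $p$ be a PM with full support on its edges. List $G_1$ in some order and cut the list into consecutive *blocks* of $q$ vertices, the last possibly shorter. There are $M=\lceil|G_1|/q\rceil\le q^{T-1}$ blocks. Let $\iota(a)$ be the index of the block of $a$.

On each side, give the vertices distinct names of $T$ symbols from an alphabet of size $q$. The first $T-1$ symbols of $a\in G_1$ are a code for $\iota(a)$.

**Definition IV.2** (A Round on $G$). Fix a finite set $\mathbb W$ and a cost function $\psi$. A round lasts $\tau=M+1+T$ steps.

1. At times $1,\dots,M$, both agents observe the successive bits of a uniform *key* $C\in\{0,1\}^M$. The state stores these bits.
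2. At time $M+1$, a fair coin selects the mode *test* or *play*. The state records the mode, and only agent 2 observes it. In play mode, the key is erased from the state at this time.
3. In play mode, an edge $(a,b)\sim p$ is drawn and stored at time $M+2$. At times $M+2,\dots,\tau$, agent 1 observes the name of $a$ and agent 2 observes the name of $b$.
4. In test mode, a uniform $i\in\{1,\dots,M\}$ is drawn and stored instead. Agent 1 observes its code at times $M+2,\dots,\tau-1$. The remaining observations equal a fixed symbol.
5. At time $\tau-1$, agent 1 chooses $Z\in\{0,1\}$, which is stored in $X_\tau$. At time $\tau$, the agents choose $u^1,u^2\in\mathbb W$.
6. The only cost is paid at time $\tau$. It is $\mathbf 1\{Z\ne C_i\}$ in test mode and $\psi(a,Z,u^1,u^2)$ in play mode.

All draws are independent, and all unspecified spaces are singletons.

At time $\tau-1$, agent 1 knows exactly the key and an index $i$, since the mode has not yet been shared. Its action is therefore $z_C(i)$, with the same table $z_C\in\{0,1\}^M$ in both modes. At time $\tau$, the shared data consist of the key and the mode. Let $u_C(v)$ be the final action at vertex $v$ in play mode. The expected cost given $C$ is
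$$J_C=\frac{d_H(z_C,C)}{2M}+\frac12\sum_{(a,b)}p(a,b)\,\psi\big(a,z_C(\iota(a)),u_C(a),u_C(b)\big).\tag{IV.1}$$

Say that $v$ *sees* a block if that block has a vertex within distance $m$ of $v$ in $G$.

**Lemma IV.3** (Locality). *For a profile in $\mathcal U_m^{sep}$, the action $u_C(v)$ depends on $C$ only through the entries of $z_C$ at the blocks seen by $v$.*

*Proof.* In play mode, $X_{\tau-T}=X_{M+1}$ is a fixed point of the state space, so $\Theta_\tau$ does not depend on $C$. Moreover,
$$X_\tau=(\text{play},a,b,Z),\qquad\Lambda_\tau^1=(a,Z),\qquad\Lambda_\tau^2=b,$$
where $Z=z_C(\iota(a))$.

Each belief at $v$ is a mixture of point masses indexed by the neighbors of $v$, with weights determined by $p$. At order one, these point masses involve only the entries of $z_C$ at vertices within distance one of $v$. At order $j+1$, they also contain the neighbors' beliefs of order $j$. The claim follows by induction. ∎

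## V. EXAMPLES

In both examples, $K=2$, $T\ge2$ and $n=T+1$. The first two states are $X_1=X_2=W$, a fair bit. A *noisy copy* of $W$ is flipped with probability $1/4$, independently of everything else. The listed actions are binary, and all unlisted observation and action spaces are singletons. Both models have positive observation densities.

**Example V.1** (Order One Is Not Enough). Let $Y_1^1,Y_1^2,Y_2^1$ be noisy copies of $W$. The actions are $U_2^1,U_n^1,U_n^2$, and $X_t=U_2^1$ for $t\ge3$. The nonzero costs are
$$\ell_2=36\cdot\mathbf 1\{U_2^1>W\}+12\cdot\mathbf 1\{U_2^1<W\},$$
$$\ell_n=2\cdot\mathbf 1\{U_n^2>X_n\}+6\cdot\mathbf 1\{U_n^2<X_n\}+\mathbf 1\{U_n^1\ne U_n^2\}.$$

Take any PbP optimal profile. At time 2, agent 1 assigns probability $1/10$, $1/2$ or $9/10$ to $W=1$. The action $Y_1^1Y_2^1$ minimizes the conditional mean of $\ell_2$, with margin at least $7.2$. Since $0\le\ell_n\le7$, we must have $U_2^1=Y_1^1Y_2^1$.

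At time $n$, agent 2 knows $(Y_1^1,Y_1^2)$. If $Y_1^1=0$, then $X_n=0$. If $Y_1^1=1$, the conditional probability of $X_n=1$ is $1/2$ or $7/10$. Thus the action $Y_1^1$ minimizes the conditional mean of the first two terms of $\ell_n$, with margin at least $2$. This forces $U_n^2=Y_1^1$, and then $U_n^1=Y_1^1$.

Now compare the outcomes $(Y_1^1,Y_1^2,Y_2^1)=(0,1,0)$ and $(1,0,0)$. In both, $\Theta_n$ is uniform, $\Lambda_n^1=(Y_2^1,U_2^1)=(0,0)$, and $\Xi_n^{1,1}$ is the point mass at $X_n=0$. Yet $U_n^1$ differs. No PbP optimal profile belongs to $\mathcal U_1^{sep}$, so the order in Theorem III.8 cannot be lowered.

**Example V.2** (The Private Data Cannot Be Discarded). Let $Y_1^1,Y_2^1$ be noisy copies of $W$. The actions are $U_2^1,U_n^2$, and $X_t=(W,U_2^1)$ for $t\ge3$. The only cost is
$$\ell_n=3\cdot\mathbf 1\{U_n^2\ne W\}+\mathbf 1\{U_n^2\ne U_2^1\}.$$

At time $n$, agent 2 knows only $Y_1^1$. Copying it minimizes the conditional mean of the first term, with margin $3/2>1$. Every PbP optimal profile therefore has $U_n^2=Y_1^1$, and hence $U_2^1=Y_1^1$.

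At time 2, both $\Pi_2$ and the beliefs of agent 2 are constant. The outcomes $(Y_1^1,Y_2^1)=(0,1)$ and $(1,0)$ give the same posterior of $W$, hence the same $\Xi_2^{1,m}$ for every $m$. They require different actions. So no PbP optimal profile has the form $U_t^k=g_t^k(\Xi_t^{k,m},\Pi_t)$. For $m=1$, this is the form of the information state strategies of [3].

## VI. CONCLUSION

Private beliefs of sufficiently high order can replace the centralized information state without loss of team optimality. Order $2q^T$ suffices in finite models, and order two suffices on Borel spaces with positive observation densities. For $q,T,d\ge2$ and $m\le2q^T-2q$, Theorems III.7 and IV.1 determine the worst-case loss up to an absolute constant. Adding Witsenhausen's posterior $\Theta_t$ does not change this rate. We have not located the exact threshold between the orders $2q^T-2q+1$ and $2q^T$.

## VII. APPENDIX

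### A. Proof of Lemma III.5

Replace each $\mu_t^k$ by an equivalent PM. Substituting the strategies and integrating out the states shows that $Y_{1,t}$ has a strictly positive density with respect to the product of these PMs. Hence, for almost every $\delta$, the conditional law of the agents' observation windows is equivalent to a product PM. By Lemma III.2, so is the conditional law of $(\Lambda_t^1,\dots,\Lambda_t^K)$.

Fix such a $\delta$ and an agent $j\ne k$. Let $\pi$ be the value of $\Pi_t$, and write $a=\lambda^k$, $b=\lambda^j$. The law of $(a,b)$ is
$$f(a,b)\,\pi^k(da)\,\pi^j(db),\qquad 0<f<\infty,$$
where $\pi^k,\pi^j$ are the marginals. Let $\kappa_b$ be the conditional law of $(x,\lambda^{-j})$ given $b$. This is agent $j$'s first-order belief.

Let $\zeta$ be the marginal of $\Xi_t^{k,2}$ on $(\Lambda_t^j,\Xi_t^{j,1})$. Almost surely, with $a=\Lambda_t^k$, the PM $\zeta$ is the image of $f(a,b)\pi^j(db)$ under $b\mapsto(b,\kappa_b)$.

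Choose, independently of $\delta$, a refining sequence of finite partitions that generates the Borel sets of $\mathbb L_t^k$. Let $P_i(a)$ be the cell of $a$ in the $i$th partition. For first-order beliefs $\xi,\xi'$ of agent $j$, define
$$F(\xi)=\int\limsup_{i\to\infty}\frac{\xi(\lambda^k\in P_i(a))}{\xi'(\lambda^k\in P_i(a))}\,\zeta(db',d\xi'),$$
where a ratio with zero denominator is set to zero. This is a Borel function of $(a,\zeta,\xi)$.

By martingale convergence and Fubini's theorem,
$$\frac{\kappa_b(\lambda^k\in P_i(a))}{\pi^k(P_i(a))}\longrightarrow f(a,b)$$
for $\pi^k\otimes\pi^j$-almost every $(a,b)$. Consequently, for almost every $(a,b)$,
$$F(\kappa_b)=\int\frac{f(a,b)}{f(a,b')}\,f(a,b')\,\pi^j(db')=f(a,b).$$
For a Borel set $E\subseteq\mathbb X_t\times\mathbb L_t$ with sections $E_b$, it follows that
$$\int\frac{\xi(E_b)}{F(\xi)}\,\zeta(db,d\xi)=\int\kappa_b(E_b)\,\pi^j(db)=\pi(E).$$
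The left side is Borel in $(a,\zeta)$ and makes no reference to $\delta$. Where it does not define a PM, replace it by a fixed PM. This is the required function. ∎

### B. Proof of Theorem IV.1

For part (1), take $\mathbb W=\{0,1\}^M$ and
$$\psi(a,z,u^1,u^2)=\begin{cases}0,&u^1=u^2\text{ and }u^1_{\iota(a)}=z,\\1,&\text{otherwise.}\end{cases}$$
The choices $z_C=C$ and $u_C(v)=C$ have cost zero, so $J^o=0$. Put $\rho=N/m$. We first find a graph on which every profile in $\mathcal U_m^{sep}$ has one-round cost at least
$$\varepsilon=c_1\min\{1,\ m^{-1}\log(64\rho)\},\tag{VII.1}$$
where $c_1\in(0,1]$ is absolute. Below, $\rho_0$ is a sufficiently large absolute constant.

*Step 1: a path, for $\rho<\rho_0$.* Let $G$ be the path $a_1,b_1,\dots,a_N,b_N$, with $G_1$ listed in this order and $p$ uniform. By (IV.1), $J_C=0$ forces $z_C=C$ and $u_C(v)=C$ for all $v$. Any nonzero $J_C$ is at least $1/(4N)$.

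The first block is at distance $2N-2q+1>m$ from $b_N$. By Lemma IV.3, two keys that differ only in the first bit cannot both have cost zero. Thus $J\ge1/(8N)\ge1/(8\rho_0m)$, which gives (VII.1).

*Step 2: a subdivided expander, for $\rho\ge\rho_0$.* We use the following consequence of [16]. There is $h\in(0,1]$ such that, for every sufficiently large even $\nu$, some 3-regular graph $H$ on $\nu$ vertices has at least $h|E|$ edges leaving each vertex set $E$ with $|E|\le\nu/2$.

Put
$$R=\lfloor\tfrac14\log_2\rho\rfloor,\qquad l=\lceil m/R\rceil\le m,$$
and let $\nu$ be the largest even integer with $3\nu l/2\le N$. Then $\nu l\ge N/3$ and $\nu\ge\rho/3$.

Form $G$ by replacing each edge of $H$ by a path with $2l$ edges, called a *thread*. Let $G_1$ be the side that contains the vertices of $H$, and let $p$ be uniform. The graph has $3\nu l$ edges, and
$$\nu l\le|G_1|\le|G_2|=3\nu l/2\le N.$$
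Each thread contains $l+1\le2l$ vertices of $G_1$. Assign each vertex of $G_1$ to one thread containing it, and list $G_1$ thread by thread. Since $q\le\sqrt N$,
$$M\ge\nu l/q\ge\sqrt N/3\ge\sqrt\rho/3.$$

Fix a vertex $v$ and a thread containing it. Any thread within distance $m$ of $v$ has an endpoint within $H$-distance $m/(2l)\le R/2$ of an endpoint of the fixed thread. There are at most $12\cdot2^{R/2}\le12\rho^{1/8}$ such threads. The vertices assigned to one thread lie in at most $2l/q+2$ blocks. Hence the fraction of blocks seen by $v$ is at most
$$12\rho^{1/8}\Big(\frac2\nu+\frac2M\Big)\le144\rho^{-3/8}\le\frac1{16}.$$

By Lemma IV.3, $u_C(v)$ takes at most $2^{M/16}$ values as $C$ varies, however the tables $z_C$ are chosen. By Hoeffding's inequality, a uniform key is within distance $M/4$ of a fixed word with probability at most $e^{-M/8}$. Therefore
$$\mathbb P\{d_H(u_C(v),C)\le M/4\}\le2^{M/16}e^{-M/8}\le\tfrac14.\tag{VII.2}$$

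*Step 3: a small cost forces most vertices to guess the key.* Put $\eta=h/400$, and call $C$ *cheap* if $J_C<\eta/l$. For a cheap key, (IV.1) gives $d_H(z_C,C)\le M/200$, and fewer than $6\eta\nu$ edges of $G$ have cost one.

Delete from $H$ every edge whose thread contains an edge of cost one. If all remaining components had at most $\nu/2$ vertices, summing their boundaries would give $h\nu\le12\eta\nu$, which is false. So some component $H_0$ has more than $\nu/2$ vertices. Expansion, applied to its complement, shows that it misses at most $6\eta\nu/h$ vertices.

The number of edges of $H$ that are not edges of $H_0$ is thus at most
$$6\eta\nu+18\eta\nu/h\le0.06\,\nu.$$
Consequently, the threads of $H_0$ contain all but at most $0.12\,\nu l\le|G_1|/8$ vertices of $G_1$.

These threads form a connected graph whose edges all have cost zero. The final action on them is therefore a single word $w$, and $w$ agrees with $z_C$ on every block they meet. They miss at most $M/8+1$ blocks. Hence
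$$d_H(w,C)\le M/8+1+M/200\le M/4.$$

So for a cheap key, the event in (VII.2) holds at a fraction at least $7/8$ of $G_1$. Averaging (VII.2) over $G_1$ gives $\mathbb P\{C\text{ is cheap}\}\le2/7$. It follows that
$$J\ge\frac\eta{2l}\ge\frac\eta4\min\{1,R/m\},$$
which gives (VII.1).

*Step 4: repetition.* Run $\lfloor d/2\rfloor$ rounds in succession, with independent draws. Instead of charging their costs, keep a flag in the state that is set permanently when a round has cost one. Charge the flag at one additional final time. Then $L=1$, $J^o=0$, and there are at most $d$ decision times.

At both decision times of a round, all observations and actions of earlier rounds have been shared, and they determine the flag. Conditionally on these data, the current round is a copy of Definition IV.2 and Lemma IV.3 applies. The round therefore has cost one with conditional probability at least $\varepsilon$. Hence
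$$J\ge1-(1-\varepsilon)^{\lfloor d/2\rfloor}\ge(1-e^{-1})\min\{1,d\varepsilon/3\}.$$
With (VII.1), this proves part (1).

*Step 5: part (2).* Use one round on the path of Step 1. Give its $j$th edge probability proportional to $2^{-j}$. Take $\mathbb W=\{0,1\}$ and
$$\psi(a,z,u^1,u^2)=\frac{\mathbf 1\{u^1\ne u^2\}+2\cdot\mathbf 1\{a=a_1,\ u^1\ne z\}}{4M}.$$

Consider a PbP optimal profile. If $z_C(i)\ne C_i$, agent 1 can correct this entry. Doing so lowers the first term of (IV.1) by $1/(2M)$ and raises the second by at most $3/(8M)$. Hence $z_C=C$ for every key.

At $a_1$, the action $z_C(1)=C_1$ is strictly best, whatever agent 2 does. At each later vertex, the edge to the left is more probable than the edge to the right, if there is one. Copying the left neighbor is therefore strictly best. By induction along the path, $u_C(b_N)=C_1$.

But $b_N$ does not see the first block. Since $z_C=C$, Lemma IV.3 shows that the profile is not in $\mathcal U_m^{sep}$. ∎

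## REFERENCES

[1] H. S. Witsenhausen, "Separation of estimation and control for discrete time systems," *Proc. IEEE*, vol. 59, 1971.

[2] P. Varaiya and J. Walrand, "On delayed sharing patterns," *IEEE Trans. Automat. Control*, vol. 23, 1978.

[3] C. D. Charalambous, U. Guvercin and S. Djouadi, "Private & common information states in decentralized team equilibrium via dynamic programming for POMDPs with delayed sharing," arXiv preprint, May 2026.

[4] C. D. Charalambous, U. Guvercin and S. M. Djouadi, "Existence of decentralized sequential team equilibrium in POMDPs with delayed sharing: Dynamic programming and relations to potential games," arXiv:2612.17028, 2026.

[5] A. Nayyar, A. Mahajan and D. Teneketzis, "Optimal control strategies in delayed sharing information structures," *IEEE Trans. Automat. Control*, vol. 56, pp. 1606–1620, 2011.

[6] H. Tavafoghi, Y. Ouyang and D. Teneketzis, "A unified approach to dynamic decision problems with asymmetric information, Part I: Non-strategic agents," arXiv:1812.01130, 2018.

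[7] U. Guvercin, S. Djouadi and C. D. Charalambous, "Existence of Nash equilibria in decentralized POMDPs with delayed sharing patterns: A dynamic programming approach," arXiv:2612.10104, 2026.

[8] R. J. Aumann, "Agreeing to disagree," *Ann. Statist.*, vol. 4, 1976.

[9] D. Samet, "Iterated expectations and common priors," *Games Econom. Behav.*, vol. 24, 1998.

[10] A. Rubinstein, "The electronic mail game: Strategic behavior under 'almost common knowledge'," *Amer. Econom. Rev.*, vol. 79, 1989.

[11] D. Blackwell, "Memoryless strategies in finite-stage dynamic programming," *Ann. Math. Statist.*, vol. 35, 1964.

[12] G. Calinescu, H. Karloff and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM J. Comput.*, vol. 34, 2005.

[13] J. Fakcharoenphol, S. Rao and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Comput. System Sci.*, vol. 69, 2004.

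[14] Y.-J. Chang and Z. Li, "The complexity of distributed approximation of packing and covering integer linear programs," arXiv:2305.01324, 2023.

[15] O. Kallenberg, *Foundations of Modern Probability*, 2nd ed. Springer, 2002.

[16] B. Bollobás, "The isoperimetric number of random regular graphs," *European J. Combin.*, vol. 9, pp. 241–244, 1988.
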